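# Constraint Qualifications for Proper Pareto M-Stationarity: A Sharp Exponent for the Number of Objectives That Must Be Tested

Claude

*Autonomous unpublished manuscript*

**Abstract** We study conditions on the constraints of a smooth multiobjective problem with equilibrium constraints that make every locally properly Pareto optimal solution proper Pareto stationary. We ask for how many objectives such a condition must be valid before it is valid for every number of objectives. With $n$ variables, the answer for W-, B- and S-stationarity is $n$. For M- and C-stationarity, with at most $m$ biactive indices and any number of other constraints, we prove that the answer is $2^{n\mu/2+O(n\sqrt\mu+n\log n)}$, where $\mu=\min\{m,n\}$. For $m\ge n$ this is $2^{(1/2+o(1))n^2}$. The systems giving the lower bound satisfy the MPEC Guignard constraint qualification and have linear data apart from one quadratic inequality. They have exponentially many constraints, but $O(n)$ constraints already give the bound $2^{\Omega(n^2)}$ if the Guignard condition is not required.

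**Keywords** Equilibrium constraints · Weakest constraint qualification · Proper Pareto M-stationarity · Lower bound

**Mathematics Subject Classification** 90C29 · 90C33 · 90C46 · 52B05

## 1 Introduction

Constraint qualifications for mathematical programs with equilibrium constraints (MPEC) were designed for a single objective. Zhang, Zhang, Lin and Yang [1] carried them over to the multiobjective problem (MOPEC). They obtained proper Pareto stationarity conditions, in which every objective has a positive multiplier. Their hypotheses involve the objectives. For properly Pareto optimal solutions, the setting of [2], hypotheses on the constraints alone are enough.

In this paper, we examine how far such hypotheses can be weakened. For each number $r$ of objectives there is a weakest one, and it implies those for smaller $r$. We determine, asymptotically in the exponent, where this chain stops. For M-stationarity in $n$ variables, it stops at $r=2^{(1/2+o(1))n^2}$. Thus a constraint system can admit M-multipliers for all problems with about $2^{n^2/2}$ objectives and still fail to do so for some larger problem.

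Weakest constraint qualifications for one objective are due to Gould and Tolle [3] for nonlinear programs and to Guo and Lin [4] for MPEC. For one objective, the MPEC Guignard condition suffices for M-stationarity [5]. The closest works to ours are those of Haeser and Ramos [6] and Stein and Volk [7]. They give weakest constraint qualifications for multiobjective Kuhn–Tucker conditions; see [8] for cardinality constraints. Theorem 3.1 below is an analogue of their characterizations, and the elementary Theorem 3.2 is included for comparison. Our contribution is Theorem 4.3, together with the constructions behind it. We know of no earlier example in which $n$ objectives do not suffice, and of no earlier upper bound for M-stationarity.

The proofs borrow three ideas. The counting argument in Lemma 4.1 is the hiding set method of Kaibel and Weltge [9]. Lemma 4.2 adapts Yarotsky's sawtooth approximation of the square [10]; polytopes with comparably long shadows were constructed by Amenta and Ziegler [11]. Lemma 3.2 uses the polynomial method developed for the Sperner capacity of digraphs [12,13].

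Section 2 fixes the notation. Section 3 introduces the chain of constraint qualifications and bounds its length from above. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We write $[k]:=\{1,\dots,k\}$, $e$ for a vector of ones and $e^j$ for a unit vector. The dual of a cone $Z$ is $Z^*:=\{a:\langle a,d\rangle\ge0\ \forall d\in Z\}$. Vector inequalities are componentwise.

The problem under study is
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R^r$, and all functions are continuously differentiable with finitely many components. A *system* consists of $g,h,G,H$ and a point $x^*$ of the feasible set $\mathcal F$. Let $\mathcal T$ be the Bouligand tangent cone of $\mathcal F$ at $x^*$. Let $\mathcal J^*:=\{i:G_i(x^*)=H_i(x^*)=0\}$ be the set of biactive indices. Put $G_i'(d):=\langle\nabla G_i(x^*),d\rangle$, define $H_i',g_i',h_i'$ likewise, and set
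$$Z^0:=\left\{d:\ \begin{array}{l} g_i'(d)\le0\text{ if }g_i(x^*)=0,\quad h_i'(d)=0\text{ for all }i,\\ G_i'(d)=0\text{ if }H_i(x^*)>0,\quad H_i'(d)=0\text{ if }G_i(x^*)>0\end{array}\right\}.$$
The linearized cone $\mathcal L:=\{d\in Z^0:0\le G_i'(d)\perp H_i'(d)\ge0\ (i\in\mathcal J^*)\}$ contains $\mathcal T$. The MPEC Abadie condition (MPEC-ACQ) is $\mathcal T=\mathcal L$. The MPEC Guignard condition (MPEC-GCQ) is $\mathcal T^*=\mathcal L^*$.

**Definition 2.1** [14] The point $x^*$ is *locally properly Pareto optimal* iff there is $M>0$ such that, for all $x\in\mathcal F$ near $x^*$, the vector $\Delta:=f(x)-f(x^*)$ satisfies $-\Delta_i\le M\max_j\Delta_j$ whenever $\Delta_i<0$.

**Definition 2.2** [1] For $X\in\{\mathrm W,\mathrm C,\mathrm M,\mathrm S\}$, the point $x^*$ is *proper Pareto $X$-stationary* iff
$$\sum_{j=1}^r\sigma_j\nabla f_j(x^*)\in (Z^0)^*+\sum_{i\in\mathcal J^*}\big(u_i\nabla G_i(x^*)+v_i\nabla H_i(x^*)\big)$$
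for some $\sigma>0$ and some pairs $(u_i,v_i)$ as in the middle column below.

| $X$ | Condition on $(u_i,v_i)$ | Options for $(G_i',H_i')$ |
|---|---|---|
| W | none | $G_i'=H_i'=0$ |
| C | $u_iv_i\ge0$ | both $\ge0$; both $\le0$ |
| M | $u_iv_i=0$ or $u_i,v_i\ge0$ | $G_i'=0$; $H_i'=0$; both $\ge0$ |
| S | $u_i,v_i\ge0$ | both $\ge0$ |

It is *proper Pareto B-stationary* iff no $d\in\mathcal L$ satisfies $Ad\le0$ and $Ad\ne0$, where $A$ is the Jacobian of $f$ at $x^*$.

The multipliers of the remaining constraints are absorbed in $(Z^0)^*$. An *$X$-test cone* is obtained from $Z^0$ by imposing, for each $i\in\mathcal J^*$, one option from the last column. By Farkas' lemma, proper Pareto $X$-stationarity is equivalent to
$$A^\top\sigma\in Z^*\quad\text{for some }\sigma>0\text{ and some }X\text{-test cone }Z. \tag{2}$$

We use two classical results.

**Lemma 2.1** (from the upper bound theorem [15]) A polytope of dimension $d\ge1$ with at most $N$ vertices has at most $2N^{\lfloor d/2\rfloor}$ facets.

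**Lemma 2.2** [16] Let $E_i$ $(i\in I)$ be finitely many finite subsets of a vector space. One can choose linearly independent vectors, one from each $E_i$, iff $\dim\operatorname{span}\bigcup_{i\in I'}E_i\ge|I'|$ for all $I'\subseteq I$.

## 3 Constraint Qualifications for a Given Number of Objectives

**Definition 3.1** A system is *$r$-qualified for $X$* iff $x^*$ is proper Pareto $X$-stationary for every continuously differentiable $f:\mathbb R^n\to\mathbb R^r$ for which it is locally properly Pareto optimal. Let $\rho_X$ be the least $r$ for which this fails, with $\rho_X=\infty$ if it never fails. Let $\kappa_X(n,m)$ be the supremum of the finite values of $\rho_X$ over all systems with $n$ variables and $|\mathcal J^*|\le m$.

Being $r$-qualified is thus the weakest objective-free constraint qualification for $r$ objectives. Testing problems with up to $\kappa_X(n,m)$ objectives decides it for all $r$, and no smaller number does. Since M-stationarity implies C-stationarity, $\rho_{\mathrm M}\le\rho_{\mathrm C}$.

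**Remark 3.1** Properness cannot be omitted. Indeed, $x^*$ is Pareto optimal for $f(x)=(\langle a,x\rangle,\|x-x^*\|^2)$ for every $a$. If (2) held for all these $f$, the cones $Z^*$ would cover $\mathbb R^n$ and stationarity would be vacuous.

The MOPEC quasinormality of [1] supplies properness automatically. By [17], it gives a local error bound for each set $\{x\in\mathcal F:f_i(x)\le f_i(x^*),\ i\ne k\}$. A locally Pareto optimal $x^*$ minimizes $f_k$ locally on this set, so $-\Delta_k\le c\sum_{i\ne k}\max\{\Delta_i,0\}$ on $\mathcal F$ near $x^*$, for some constant $c$. It also gives the MPEC-ACQ. Hence the quasinormal case of [1, Theorem 4.2] falls within the present setting.

Call a set $\{d:Ad<0\}$ with $A\in\mathbb R^{r\times n}$ an *$r$-cone*. Rows may be repeated, so every $r$-cone is an $(r+1)$-cone.

**Theorem 3.1** For $X\in\{\mathrm W,\mathrm C,\mathrm M,\mathrm S\}$, a system fails to be $r$-qualified for $X$ iff some $r$-cone misses $\mathcal T$ and meets every $X$-test cone. It fails to be $r$-qualified for B iff some $r$-cone misses $\mathcal T$ and meets $\mathcal L$.

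*Proof* Assume $x^*=0$, and put $E_\varepsilon:=I+\varepsilon ee^\top$.

Let $x^*$ be locally properly Pareto optimal for $f$, with constant $M$, but not stationary. Let $A$ be the Jacobian and $\varepsilon:=1/(rM)$. Suppose that $E_\varepsilon\Delta<0$ at a feasible point near $x^*$. Then the least component $\Delta_i$ is negative, and
$$\max_j(E_\varepsilon\Delta)_j\ge-\Delta_i/M+\varepsilon r\Delta_i=0,$$
a contradiction. Hence $D:=\{d:E_\varepsilon Ad<0\}$ misses $\mathcal T$. If $D$ missed a test cone $Z$, Motzkin's theorem would give a nonzero $\sigma'\ge0$ with $A^\top E_\varepsilon\sigma'\in Z^*$. As $E_\varepsilon\sigma'>0$, (2) would hold. For B, note that $Ad\le0$ and $Ad\ne0$ imply $d\in D$.

Conversely, let $D=\{d:Ad<0\}$ be as in the statement. Fix a point of $D$ in each test cone, or in $\mathcal L$ for B. Let $\gamma(t)$ be the least nonnegative number such that $\max_j(Ax)_j\ge-\gamma(t)\|x\|$ for all $x\in\mathcal F$ with $\|x\|\le t$. The function $\gamma$ is bounded and nondecreasing. Since $D$ misses $\mathcal T$, it tends to $0$ as $t\downarrow0$. Smoothing as in [18, Theorem 6.11], set
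$$\gamma_1(t):=\int_1^2\gamma(\tau t)\,d\tau,\qquad\omega(x):=\int_0^{2\|x\|}\gamma_1(t)\,dt.$$
Then $\omega$ is continuously differentiable, $\omega(0)=0$, $\nabla\omega(0)=0$ and $\omega(x)\ge\gamma(\|x\|)\|x\|$.

Define $f(x):=E_\varepsilon^{-1}(Ax+\omega(x)e)$ with $\varepsilon>0$. On $\mathcal F$, some component of $E_\varepsilon f$ is nonnegative. This gives $-f_i\le(1/\varepsilon+r-1)\max_jf_j$ for all $i$, so $x^*$ is properly Pareto optimal. For small $\varepsilon$, each of the finitely many fixed points $d$ satisfies $E_\varepsilon^{-1}Ad<0$. So $x^*$ is not stationary. □

In the second half of the proof, (2) fails even for all nonzero $\sigma\ge0$. The failures constructed below therefore persist if zero weights are allowed.

**Lemma 3.1** A nonempty polytope $\Pi$ that has at most $N$ vertices and misses $\mathcal T$ lies in an $r$-cone missing $\mathcal T$, with $r\le2(N+n)^{(n-1)/2}$. If $N=1$, one can take $r=n$.

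*Proof* The case $n=1$ is clear. Since $0\notin\Pi$, some hyperplane avoiding $0$ cuts every ray generated by $\Pi$. The section $\Pi'$ is a polytope with at most $N$ vertices that misses the closed cone $\mathcal T$. Within the hyperplane, add at most $n-1$ nearby points to reach dimension $n-1$, and then dilate slightly. The resulting polytope misses $\mathcal T$ and contains $\Pi'$ in its relative interior. It is a simplex if $N=1$. Take the interior of the cone it generates, and apply Lemma 2.1. □

Theorem 3.1 and Lemma 3.1 together identify the end of the chain.

**Corollary 3.1** For $X\in\{\mathrm W,\mathrm C,\mathrm M,\mathrm S\}$, we have $\rho_X<\infty$ iff some polytope misses $\mathcal T$ and meets every $X$-test cone. Moreover, $\rho_{\mathrm B}=\infty$ iff the MPEC-ACQ holds.

B-stationarity implies M-stationarity [1, Theorem 4.1], so the MPEC-ACQ implies $\rho_{\mathrm M}=\infty$. The converse is false. For $G=x_1$, $H=x_2$, $g=(-x_1,x_2^2)$ and $x^*=0$, the cone $\mathcal T\neq\mathcal L$ is itself an M-test cone.

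**Theorem 3.2** For $X\in\{\mathrm W,\mathrm B,\mathrm S\}$, we have $\kappa_X(n,m)=n$. For $X\in\{\mathrm C,\mathrm M\}$, we have $\kappa_X(n,m)\ge n$.

*Proof* For W, B and S, the cone in Theorem 3.1 has only one set to meet. So Lemma 3.1 with $N=1$ gives the upper bound.

For the lower bounds, take the single constraint $x_n^2\le\sum_{i<n}x_i^2$ at $x^*=0$. Then $\mathcal L$ and all test cones equal $\mathbb R^n$, and $\mathcal T=\mathcal F\ne\mathbb R^n$. So $\rho_X<\infty$. The complement of $\mathcal T$ contains no line, whereas every nonempty $r$-cone with $r<n$ does. So $\rho_X\ge n$. □

For M- and C-stationarity, we must control the number of vertices of the polytope in Corollary 3.1.

**Lemma 3.2** Let $X\in\{\mathrm C,\mathrm M\}$. A polytope meeting all $X$-test cones contains a polytope with at most $2^{\min\{|\mathcal J^*|,n\}}$ vertices that also meets them all.

*Proof* (i) We first reduce to $|\mathcal J^*|\le n$. Put $E_i:=\{\nabla G_i(x^*),\nabla H_i(x^*)\}$. Call $I\subseteq\mathcal J^*$ *spanning* if some choice of one vector from each $E_i$, $i\in I$, spans $U_I:=\operatorname{span}\bigcup_{i\in I}E_i$. The empty set is spanning. Let $I$ be a maximal spanning set.

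We claim that the sets $E_i$, $i\notin I$, satisfy the condition of Lemma 2.2 in $\mathbb R^n/U_I$. Otherwise, take a minimal violating set $I'$. Applying Lemma 2.2 to $I'$ with one index removed gives $|I'|-1$ independent vectors. These span $U_{I\cup I'}/U_I$, so $I\cup I'$ is spanning, a contradiction. Hence $|\mathcal J^*\setminus I|\le n$.

Define *reduced* test cones by imposing $G_i'=H_i'=0$ for $i\in I$ and the usual options for $i\notin I$. Every test cone contains a reduced one. Because $I$ is spanning, the equations for $i\in I$ are equivalent to one equation, $G_i'=0$ or $H_i'=0$, for each $i\in I$. So the reduced M-test cones are M-test cones.

For C, a convex set meeting both $\{G_i',H_i'\ge0\}$ and $\{G_i',H_i'\le0\}$ meets both $\{G_i'=0\}$ and $\{H_i'=0\}$. Applying this to one index of $I$ at a time, with the conditions at the other indices fixed, shows that the given polytope meets all reduced C-test cones.

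In both cases, we may thus absorb the equations for $I$ into $Z^0$ and assume $\nu:=|\mathcal J^*|\le n$. There are then at most $2^\nu$ C-test cones, which settles $X=\mathrm C$.

(ii) Let $X=\mathrm M$. By compactness and Zorn's lemma, the given polytope contains an inclusion-minimal compact convex set $\Pi$ meeting all test cones. By minimality, $\Pi$ is the convex hull of any choice of one point from each set $\Pi\cap Z$. Hence $\Pi$ is a polytope in $Z^0$, and for each vertex $z$ there is a test cone $Z$ with $\Pi\cap Z=\{z\}$. We may assume that there are at least two vertices.

Fix such $z$ and $Z$. The convex hull of the other vertices misses the polyhedral cone $Z+\mathbb Rz$. Indeed, a common point $z'$ would give $(z'+\tau z)/(1+\tau)\in(\Pi\cap Z)\setminus\{z\}$ for large $\tau$. Separation yields $a\in Z^*$ with $\langle a,z\rangle=0$ and $\langle a,z'\rangle<0$ for every other vertex $z'$. Write
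$$a=a^0+\sum_{i\in\mathcal J^*}\big(u_i\nabla G_i(x^*)+v_i\nabla H_i(x^*)\big),$$
with $a^0\in(Z^0)^*$ and $(u_i,v_i)\in K:=\{(u,v):uv=0\}\cup\mathbb R^2_+$.

Replace one pair $(u_i,v_i)$ by a nearby $(u,v)\in K$. The new vector lies in the dual of some test cone, so it is nonnegative at some vertex of $\Pi$. It is still negative at every vertex other than $z$. Therefore
$$(u-u_i)G_i'(z)+(v-v_i)H_i'(z)\ge0\quad\text{for all }(u,v)\in K\text{ near }(u_i,v_i).$$
This has the following consequences:

- if $v_i=0$ or $u_i,v_i>0$, then $G_i'(z)=0$;
- if $u_i=0$, then $H_i'(z)=0$;
- if $u_i,v_i\ge0$, then $G_i'(z),H_i'(z)\ge0$.

In particular $G_i'(z)H_i'(z)=0$, so we can define
$$\chi_i(z):=\begin{cases}1,&G_i'(z)>0,\\2,&H_i'(z)>0,\\3,&\min\{G_i'(z),H_i'(z)\}<0,\\0,&\text{otherwise},\end{cases}\qquad \omega_i(z):=\begin{cases}1,&u_i<0,\\2,&v_i<0,\\3,&u_i,v_i\ge0.\end{cases}$$
The three consequences give $\chi_i(z)\ne\omega_i(z)$ for every $i$.

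For another vertex $z'$, we have $\langle a,z'\rangle<0\le\langle a^0,z'\rangle$. Thus $u_iG_i'(z')+v_iH_i'(z')<0$ for some $i$, and then $\chi_i(z')=\omega_i(z)$. So the polynomial $\prod_i(X_i-\omega_i(z))$ is nonzero at $\chi(z)$ and vanishes at $\chi(z')$ for all vertices $z'\ne z$. These polynomials, one for each vertex, are therefore linearly independent. They are multilinear in $\nu$ variables, so there are at most $2^\nu$ of them. □

Combining Corollary 3.1, Lemmas 3.1–3.2 and Theorem 3.1 gives the upper bound.

**Theorem 3.3** For $X\in\{\mathrm C,\mathrm M\}$ and $\mu:=\min\{m,n\}$,
$$\kappa_X(n,m)\le2(2^\mu+n)^{(n-1)/2}.$$

## 4 Lower Bounds for Proper Pareto M- and C-Stationarity

Both of our constructions have the following form. Let $y_1,\dots,y_\ell$, $\theta_1,\dots,\theta_\ell$, $t_+$ and $t_-$ be linear forms in $z\in\mathbb R^N$, and write $t:=t_++t_-$. Let $P$ be a polyhedral cone on which $t_\pm\ge0$, given by homogeneous linear inequalities, and let $q$ be a quadratic form. At $x^*=0$, consider the system in $x=(z,s)\in\mathbb R^{N+1}$ given by
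$$\begin{gathered}z\in P,\qquad q(z)\le0,\qquad 0\le y_i\perp y_i-\theta_i\ge0\quad(i\in[\ell]),\\ 0\le s\perp t_+\ge0,\qquad0\le s\perp t_-+s\ge0.\end{gathered} \tag{3}$$
The last pair forces $s=0$, and $\nabla q(0)=0$. With $P_0:=\{z\in P:y_i=\max\{\theta_i,0\}\ (i\in[\ell])\}$, we therefore have
$$Z^0=P\times\mathbb R,\qquad\mathcal L=P_0\times\{0\},\qquad\mathcal T=\mathcal F=(P_0\cap\{q\le0\})\times\{0\}.$$
For $\beta\subseteq[\ell]$, put
$$P^{\beta,\pm}:=\{z\in P:\ t_\mp=0,\ \ y_i=\theta_i\ (i\in\beta),\ \ y_i=0\ (i\in[\ell]\setminus\beta)\}.$$

**Lemma 4.1** Suppose that the following hold.

(A) There are points $z^{\beta,\pm}\in P^{\beta,\pm}$ with $t_\pm=1$ and $\pm\theta_i\ge0$ for all $i$, and $q>0$ on the convex hull of all these points.

(B) Whenever a set $D$ is closed under positive combinations and contains a nonzero point of every $P^{\beta,\pm}$, there are $R$ points of $P_0\cap\{q\le0\}$ such that the midpoint of any two of them lies in $D$.

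Then system (3) satisfies $R\le\rho_{\mathrm M}\le\rho_{\mathrm C}<\infty$.

*Proof* Each $P^{\beta,\pm}\times\{0\}$ is an M-test cone. Indeed, in the last two pairs choose $s=0$ and $t_-+s=0$ for the sign $+$, and choose $t_+=0$ and $s=0$ for the sign $-$.

Let $\{d:Ad<0\}$ miss $\mathcal T$ and meet all M-test cones. Apply (B) to its section at $s=0$. Each of the $R$ points gives a point of $\mathcal T$, so some row of $A$ is nonnegative there. No row can serve two of the points, since it would then be nonnegative at their midpoint. Hence $A$ has at least $R$ rows, and $\rho_{\mathrm M}\ge R$.

Next, let $\Pi$ be the convex hull of all points $(z^{\beta,+},0)$, $(z^{\beta,-},0)$ and $(z^{\beta,-},-1)$. By (A), it misses $\mathcal T$. A C-test cone prescribes a weak sign for each pair. At these three kinds of points, the last two pairs take the values
$$(0,1),(0,0);\qquad(0,0),(0,1);\qquad(-1,0),(-1,0).$$
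These cover all four prescriptions for those two pairs. At $z^{\beta,\pm}$, the $i$-th pair equals $(\theta_i,0)$ if $i\in\beta$ and $(0,-\theta_i)$ otherwise. So for each kind of point, a suitable $\beta$ meets any prescription for the first $\ell$ pairs. Thus $\Pi$ meets every C-test cone, and $\rho_{\mathrm C}<\infty$ by Corollary 3.1. □

Two simple observations will be used in checking (A) and (B).

(O1) Let $q_0$ and $q_1\ge0$ be continuous on a compact set, with $q_0>0$ wherever $q_1=0$. Then $q_0+Mq_1>0$ on that set for large $M$.

(O2) Let $\Xi$ be the set of points of $\delta\mathbb Z^k$ in a box. Let a convex set contain $(\xi,\|\xi\|^2)$ for all $\xi\in\Xi$. Then it contains the midpoint of $(\xi,\|\xi\|^2-\delta^2)$ and $(\xi',\|\xi'\|^2-\delta^2)$ for all distinct $\xi,\xi'\in\Xi\cap2\delta\mathbb Z^k$.

To see (O2), put $\bar\xi:=(\xi+\xi')/2\in\Xi$ and $\tau:=\|\xi-\xi'\|/2\ge\delta$. The midpoint is $(\bar\xi,\|\bar\xi\|^2+\tau^2-\delta^2)$. It lies between $(\bar\xi,\|\bar\xi\|^2)$ and $(\bar\xi,\|\bar\xi\|^2+\tau^2)$, and the latter point is the midpoint of $(\xi,\|\xi\|^2)$ and $(\xi',\|\xi'\|^2)$.

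We first show that a quadratic exponent already occurs for small systems.

**Theorem 4.1** For every $k\ge2$, there is a system (3) with $O(k)$ variables and $O(k)$ constraints such that $2^{k^2}\le\rho_{\mathrm M}\le\rho_{\mathrm C}<\infty$.

*Proof* Let $\ell:=2k$ and $V:=2^{k+1}$. For $a_1,\dots,a_\ell\in\{0,1\}$, compute
$$p=\sum_{i=0}^k2^ia_{k+i},\qquad\lambda_j=a_j\Big(1-\sum_{i<j}\lambda_i\Big)\ \ (j<k),\qquad\lambda_k=1-\sum_{i<k}\lambda_i,$$
$$\xi_j=\lambda_jp\ \ (j\in[k]),\qquad c=\sum_{i=0}^k2^i(a_{k+i}p).$$
The vector $v=(\lambda,\xi,c)$ runs through $S:=\{(e^j,pe^j,p^2):j\in[k],\ p=0,\dots,V-1\}$.

The computation uses $3k$ products $\alpha\gamma$ with $\alpha\in\{0,1\}$ and $\gamma\in[0,V]$. Each product is the unique solution $\tau$ of $0\le\tau\le V\alpha$, $\gamma-V(1-\alpha)\le\tau\le\gamma$. Append these auxiliary variables to $(a_1,\dots,a_\ell)$ to form a vector $a$. We obtain a linear system $B_1a+B_2v\le b^0$ with $O(k)$ rows and columns. When $(a_1,\dots,a_\ell)$ is the indicator vector of $\beta$, it has exactly one solution $(a^\beta,v^\beta)$.

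Let $z=(a,v,t_+,t_-)$, $y_i:=a_i$ and $\theta_i:=t_+-t_-$. Put
$$z^{\beta,+}:=(a^\beta,v^\beta,1,0),\qquad z^{\beta,-}:=(-a^\beta,v^\beta,0,1),\qquad w(\xi,c):=(0,(e,\xi,c),\tfrac k2,\tfrac k2).$$
Let $\mathcal W$ consist of the $2^{k^2}$ points $w(\xi,\|\xi\|^2-1)$ with $\xi\in\{0,2,\dots,V-2\}^k$. Define $P$ by
$$t_\pm\ge0,\qquad\pm B_1a+B_2v\le t_\pm b^0+Mt_\mp e,$$
with $M$ so large that $P$ contains $\mathcal W$ and all $z^{\beta,\pm}$. Then $P^{\beta,\pm}=\mathbb R_+z^{\beta,\pm}$. For $t_\pm>0$ this follows by scaling. For $t_\pm=0$ it follows because a one-point polyhedron has no nonzero recession direction.

Let
$$q(z):=ct-k\|\xi\|^2+t^2/k+M'\|k\lambda-te\|^2.$$
On the convex hull of the $z^{\beta,\pm}$, we have $t=1$ and $v\in\operatorname{conv}S$. If also $\lambda=e/k$, Jensen's inequality gives $c\ge k\|\xi\|^2$. By (O1), condition (A) holds for large $M'$.

On $\mathcal W$ we have $q=0$ and $y_i=\theta_i=0$, so $\mathcal W\subseteq P_0\cap\{q\le0\}$. A set $D$ as in (B) contains all $z^{\beta,\pm}$, and hence $(0,v,\frac12,\frac12)$ for every $v\in S$. Adding one such point for each $j\in[k]$ shows that $w(\xi,\|\xi\|^2)\in D$ for all $\xi\in\{0,\dots,V-1\}^k$. By (O2), condition (B) holds with the points of $\mathcal W$. □

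It follows that every step of the chain is strict, in remarkably low dimension.

**Corollary 4.1** For every $r\ge2$, there is a system with polynomial data and $O(\sqrt{\log r})$ variables and constraints such that $\rho_{\mathrm M}=\rho_{\mathrm C}=r$.

*Proof* Take the least $k\ge2$ with $2^{k^2}\ge r$, and distinct points $w^1,\dots,w^r\in\mathcal W$. Add the constraint $\prod_j\operatorname{dist}(z,\mathbb Rw^j)^2\le0$. Its gradient at $0$ vanishes, so the test cones are unchanged, while $\mathcal T$ becomes the union of the rays $\mathbb R_+(w^j,0)$. The proof of Lemma 4.1 still gives $\rho_{\mathrm M}\ge r$. The polytope $\Pi$ in that proof misses each ray, so for each $j$ some linear form is negative on $\Pi$ and nonnegative on the $j$-th ray. These forms define an $r$-cone showing that $\rho_{\mathrm C}\le r$. □

To match Theorem 3.3, almost all variables must serve two purposes at once. They must record the set $\beta$, and they must act as the rows of a linear program with a long two-dimensional shadow. The next lemma supplies such a program, with columns sparse enough to allow this.

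Fix positive integers $J$ and $V$, and let $\pi(p)\in\{0,1\}$ be the parity of $p$. For $j\in[J]$ and $p\in\{0,\dots,V\}$, define $\alpha^{jp}\in\mathbb R^{2J+1}$, with coordinates numbered $0,\dots,2J$, and $c^{jp}\in\mathbb R$ by
$$\alpha^{jp}:=\frac pVe^{2j-2}+e^{2j-1}+(1-\pi(p))e^{2j},\qquad c^{jp}:=V^{-2j}(p^2-\pi(p)).$$

**Lemma 4.2** Consider the points $(y,c)=\sum_{j,p}\lambda_{jp}(\alpha^{jp},c^{jp})$ with $\lambda\ge0$, and put $\delta:=2V^{-J}$.

(i) If $y_1=\dots=y_{2J}$, then $cy_1\ge y_0^2$.

(ii) For every $\xi\in\delta\mathbb Z\cap[0,1]$, some $\lambda\ge0$ with $\sum\lambda_{jp}=J$ gives $y=(\xi,e)$ and $c=\xi^2$.

*Proof* (i) Note that $y_{2j-1}=\sum_p\lambda_{jp}$. If the common value is $0$, then $\lambda=0$. Otherwise, scale it to $1$, so that each $(\lambda_{jp})_p$ is a probability distribution. Denote its expectation and variance by $\mathrm E_j$ and $\operatorname{Var}_j$. Put $\xi_j:=\mathrm E_jp/V$ and $\xi_{J+1}:=0$. Then $y_0=\xi_1$, and $y_{2j}=1$ is equivalent to $\mathrm E_j\pi(p)=\xi_{j+1}$. Hence
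$$V^{-2j}\big(\operatorname{Var}_jp-\operatorname{Var}_j\pi(p)\big)=\mathrm E_jc^{jp}-V^{-2(j-1)}\xi_j^2+V^{-2j}\xi_{j+1}^2 .$$
The right-hand sides sum to $c-y_0^2$. The left-hand sides are nonnegative, since $|\pi(p)-\pi(p')|\le|p-p'|$.

(ii) Put $\xi_1:=\xi$ and $\xi_{j+1}:=\operatorname{dist}(V\xi_j,2\mathbb Z)$. By induction, $\xi_j\in2V^{j-1-J}\mathbb Z\cap[0,1]$, so $\xi_{J+1}=0$. Let $(\lambda_{jp})_p$ be the distribution with mean $V\xi_j$ supported on at most two consecutive integers. Then $\mathrm E_j\pi(p)=\xi_{j+1}$, so $y=(\xi,e)$. The two variances agree for each $j$, so $c=\xi^2$. □

**Theorem 4.2** Put
$$\mu:=\min\{m,n\},\qquad k:=\lceil\sqrt\mu\,\rceil,\qquad J:=\Big\lfloor\frac{n-k-6}2\Big\rfloor,\qquad b:=\mu-4k-7-\lceil\log_2n\rceil,$$
and suppose that $b\ge1$. Then there is a system (3) with $n$ variables, at most $\mu$ complementarity pairs and at most $n2^\mu$ linear inequalities that satisfies the MPEC-GCQ and
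$$2^{bJ-2}\le\rho_{\mathrm M}\le\rho_{\mathrm C}<\infty.$$

*Proof* Put $\ell:=\mu-k-7$, $V:=2^b$ and $\delta:=2V^{-J}$. Then $3k<\ell\le\min\{2J,k^2\}$. So $k>3$, and each residue class modulo $k$ has between $3$ and $k$ elements in $[\ell]$.

The variables are $s$ and
$$z=(y,c,\theta,t_+,t_-,\zeta)\in\mathbb R^{2J+1}\times\mathbb R\times\mathbb R^k\times\mathbb R^3,\qquad y=(y_0,\dots,y_{2J}).$$
The coordinates of $\theta$ are indexed modulo $k$, which defines $\theta_i$ for all $i\in[\ell]$. There are $2J+k+6\in\{n-1,n\}$ variables. If one is missing, we add a variable that the inequalities of $P$ fix at zero. Let $\Theta y\in\mathbb R^k$ be the vector of sums of $y_1,\dots,y_\ell$ over the residue classes.

*Step 1: assigning sets to columns.* Let $W_j:=\{2j-2,2j-1,2j\}\cap[\ell]$. Its elements have distinct residues. Call $\beta\subseteq[\ell]$ *admissible for $j$* if it contains $W_j$ and no other index congruent to an element of $W_j$. The number of such sets is at least
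$$2^{\ell-3k}\ge nV\ge J(V+1)+2.$$
We can therefore choose, one after another, pairwise distinct sets $\beta(j,p)\notin\{\emptyset,[\ell]\}$ with $\beta(j,p)$ admissible for $j$. Put $(\alpha^\beta,c^\beta):=(\alpha^{jp},c^{jp})$ if $\beta=\beta(j,p)$, and $(\alpha^\beta,c^\beta):=0$ for all other $\beta$. In every case $\alpha^\beta\ge0$, and for $i\in[\ell]$,
$$\alpha^\beta_i=(\Theta\alpha^\beta)_i\ \text{ if }i\in\beta,\qquad\alpha^\beta_i=0\ \text{ if }i\notin\beta. \tag{4}$$

*Step 2: the points $z^{\beta,\pm}$.* Let $\mathbf 1_\beta\in\mathbb R^{2J+1}$ be the indicator vector of $\beta$. For $\eta\ge0$, define
$$\begin{aligned}z^{\beta,+}&:=(\alpha^\beta+\eta\mathbf 1_\beta,\ c^\beta,\ \Theta\alpha^\beta+\eta e,\ 1,\ 0,\ 0),\\ z^{\beta,-}&:=(-\eta\mathbf 1_\beta,\ 0,\ -\eta e,\ 0,\ 1,\ 0)\qquad(\beta\ne\emptyset),\\ z^{\emptyset,-}&:=(0,\ 0,\ e-\Theta e,\ 0,\ 1,\ 0).\end{aligned}$$
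By (4), the point $z^{\beta,\pm}$ satisfies the equations defining $P^{\beta,\pm}$. For $\eta>0$ it also has $\pm\theta>0$. Let
$$\hat q(z):=cy_1-y_0^2+\frac{\delta^2t^2}{(2J+1)^2}+M_0\sum_{i=2}^{2J}(y_i-y_1)^2.$$
For $\eta=0$, every point in the convex hull of the $z^{\beta,\pm}$ has $t=1$ and has $(y,c)$ as in Lemma 4.2. By Lemma 4.2(i) and (O1), we can fix $M_0$ such that $\hat q>0$ on this hull. By continuity, we can then fix $\eta>0$ such that $\hat q>0$ on the perturbed hull.

Put $w(\xi,c):=((\xi,e),c,e,J,J+1,0)$. The terms with $\eta$ cancel in $z^{\beta,+}+z^{\beta,-}$ for $\beta\ne\emptyset$. So Lemma 4.2(ii) gives, for each $\xi\in\delta\mathbb Z\cap[0,1]$, an exact representation
$$w(\xi,\xi^2)=z^{\emptyset,-}+\sum_{j,p}\lambda_{jp}\big(z^{\beta(j,p),+}+z^{\beta(j,p),-}\big),\qquad\lambda\ge0,\quad\sum\lambda_{jp}=J. \tag{5}$$
Let $\mathcal W:=\{w(\xi,\xi^2-\delta^2):\xi\in2\delta\mathbb Z\cap[0,1]\}$. Then $|\mathcal W|\ge V^J/4=2^{bJ-2}$, and $\hat q=0$ on $\mathcal W$.

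*Step 3: the cone $P$.* For a label $\nu=(\beta,\pm)$, define the linear form
$$\varphi^\nu(z):=\pm\Big(\sum_{i\in[\ell]\setminus\beta}y_i+\sum_{i\in\beta}(\theta_i-y_i)\Big)+M_1t_\mp.$$
At a point $z^{\beta',\pm}$ with the same sign, it equals the sum of $|\theta_i|$ over the symmetric difference of $\beta$ and $\beta'$. Hence, for large $M_1$, we have $\varphi^\nu(z^\nu)=0$ and $\varphi^\nu(z^{\nu'})>0$ for all $\nu'\ne\nu$. These forms do not involve $y_0$, $c$ or $\zeta$. So (5) yields
$$\varphi^\nu(w)>\varphi^\nu(z^{\emptyset,-})\ge0\qquad\text{for all }\nu\text{ and all }w\in\mathcal W. \tag{6}$$

Call $\nu$ *ordinary* unless it is $([\ell],+)$ or $(\emptyset,-)$, and let $\psi:=\min\{\varphi^\nu:\nu\text{ ordinary}\}$. Write $\bar z$ for $z$ without its last coordinate $\zeta$. Define $P$ by
$$t_\pm\ge0,\qquad\|\bar z-t\bar z^\nu\|_\infty\le M_2\varphi^\nu(z)\ \text{ for all }\nu,\qquad|\zeta|\le\psi(z).$$
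This amounts to at most $n2^{\ell+2}\le n2^\mu$ linear inequalities. By the strict inequalities above, we can fix $M_2>0$ so that $P$ contains $\mathcal W$ and all $z^\nu$. Moreover, for nonzero $z\in P$,
$$\varphi^\nu(z)=0\quad\Longrightarrow\quad\bar z=t\bar z^\nu,\quad|\zeta|\le t\,\psi(z^\nu),\quad t>0. \tag{7}$$
For ordinary $\nu$ we have $\psi(z^\nu)=0$, so the conclusion becomes $z=tz^\nu$.

*Step 4: the quadratic form and the MPEC-GCQ.* If $\nu$ is ordinary, then $z^\nu$ violates $y_i=\max\{\theta_i,0\}$ for some $i$. By (7), $\psi$ is therefore positive on $P_0\setminus\{0\}$. The cone $P_0$ is closed, and $\psi$ is continuous and positively homogeneous. So $\hat q\le M_3\psi^2$ on $P_0$ for some $M_3>0$. Set
$$q(z):=\hat q(z)-M_3\zeta^2.$$
Given $z\in P_0$, replace $\zeta$ by $\psi(z)$ and by $-\psi(z)$. This gives two points of $P_0\cap\{q\le0\}$, and $z$ lies between them. Thus $\mathcal T\subseteq\mathcal L\subseteq\operatorname{conv}\mathcal T$, and the MPEC-GCQ holds.

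*Step 5: conditions (A) and (B).* Condition (A) follows from Steps 2 and 3, since $\zeta=0$ at every $z^\nu$.

Let $D$ be as in (B), and let $e^\zeta$ be the last unit vector. The form $\varphi^\nu$ vanishes on $P^\nu$. By (7), $D$ therefore contains $z^\nu$ for every ordinary $\nu$. It also contains $z^{\emptyset,-}+\zeta_0e^\zeta$ for some $\zeta_0$ with $|\zeta_0|\le\psi(z^{\emptyset,-})$. All labels under the summation sign in (5) are ordinary, so
$$w(\xi,\xi^2)+\zeta_0e^\zeta\in D\qquad\text{for all }\xi\in\delta\mathbb Z\cap[0,1].$$
By (O2), $D$ contains the midpoint of any two distinct points of $\mathcal W+\zeta_0e^\zeta$. These points lie in $P$ by (6). They satisfy $y_i=\theta_i=1$ for $i\in[\ell]$, and $q=-M_3\zeta_0^2\le0$. Hence (B) holds with $R=|\mathcal W|$, and Lemma 4.1 applies. □

We now obtain the main result.

**Theorem 4.3** Let $n\ge2$, $m\ge0$, $\mu:=\min\{m,n\}$ and $X\in\{\mathrm C,\mathrm M\}$. Then
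$$\log_2\kappa_X(n,m)=\tfrac12n\mu+O\big(n\sqrt\mu+n\log n\big),$$
with an absolute implied constant. In particular, $\kappa_X(n,m)=2^{(1/2+o(1))n^2}$ as $n\to\infty$, uniformly in $m\ge n$.

*Proof* Theorem 3.3 gives $\log_2\kappa_X(n,m)\le1+\frac n2(\mu+\log_2(n+1))$.

In Theorem 4.2, we have $b=\mu-O(\sqrt\mu+\log n)$ and $J=n/2-O(\sqrt\mu+1)$. If $b\ge1$, that theorem gives the lower bound. If $b\le0$, then $n\mu=O(n\sqrt\mu+n\log n)$, and the lower bound follows from $\kappa_X(n,m)\ge n$. □

## 5 Conclusions

We have measured how far objective-free hypotheses for the stationarity conditions of [1] can be weakened at locally properly Pareto optimal solutions. For B-stationarity with at least $n$ objectives, the MPEC-ACQ cannot be weakened at all. For M-stationarity it can, and Corollary 3.1 describes the weakest condition valid for every number of objectives. In the worst case, that condition is reached only at $2^{(1/2+o(1))n^2}$ objectives, even among systems satisfying the MPEC-GCQ.

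Two questions remain open. The constant $1/2$ is attained here with exponentially many linear inequalities, and we do not know the best constant for polynomially many. Also, the error term in Theorem 4.3 absorbs the main term when $m=O(\log n)$, so the order of $\kappa_{\mathrm M}(n,m)$ in that range is not determined.
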